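\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Nmin}{N_\wedge}
\newcommand{\ts}{\mathsf{2s}}
\newcommand{\seg}{\mathsf{seg}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{Less Is Enough: Safe Policy Improvement\\ With Minimax-Optimal Sample Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe policy improvement (SPI) is the offline reinforcement learning task of improving a behavior policy while losing at most $\zeta$ in performance, with probability $1-\delta$.
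Baseline bootstrapping changes the policy only at state-action pairs with more than $\Nmin$ samples.
The smallest threshold claimed for it so far is of order $\Vmax^2\log(|S||A|/\delta)/((1-\gamma)^2\zeta^2)$.
We show that this claim fails for the usual maximum likelihood model, and we prove a stronger guarantee for a model built from path segments.
Our guarantee needs
\[
O\left(\frac{\Vmax^2}{(1-\gamma)\zeta^2}\left(\min\left\{\log(|S||A|),\frac{\log|A|}{1-\gamma}\right\}+\log\frac1\delta\right)\right)
\]
samples at each pair where the policy changes, and no coverage of the other pairs.
This saves a factor $1/(1-\gamma)$ and stays bounded as the number of states grows.
For paths of geometric length, we prove that this is the minimax threshold up to a universal constant.
\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) describes an agent whose actions have random and delayed consequences~\cite{Puterman}.
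When the transition probabilities are unknown, \emph{reinforcement learning} (RL) derives a policy from experience.
In \emph{offline} RL, all experience comes from a log recorded under a \emph{behavior policy}, and a new policy cannot be tested before it is deployed.

\emph{Safe policy improvement} (SPI) therefore asks for a guarantee that the new policy is not much worse than the old one~\cite{Thomas,Petrik}.
\emph{SPI with baseline bootstrapping} (SPIBB)~\cite{Laroche} keeps the behavior policy at all state-action pairs with at most $\Nmin$ samples and optimizes over the rest.
The smaller this threshold can be, the more of the policy a given log allows us to change.
The original threshold is linear in the number of states and quadratic in the horizon $1/(1-\gamma)$.
The main theorem of Wienh\"oft et al.~\cite{Wienhoeft} states a threshold that is logarithmic in the number of states and again quadratic in the horizon.
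The tightest bound stated since then~\cite{Engelen} builds on that theorem and has the same order for small losses.

\paragraph{Contributions.}
We determine how small the threshold can be.
Our main result (Theorem~\ref{thm:main}) is an improvement guarantee of the same form as that of Wienh\"oft et al.
Its sample requirement is linear in the horizon, and $\log(|S||A|)$ is replaced by $\min\{\log(|S||A|),\log|A|/(1-\gamma)\}$.
The policy is also nearly optimal among all policies that SPIBB may choose (Theorem~\ref{thm:threshold}).
For paths of geometric length, no algorithm achieves this with a threshold that is smaller by more than a universal constant (Theorem~\ref{thm:lower}).

The improved policy is still an ordinary bootstrapped policy, but we compute it from a different estimate of the environment (Section~\ref{sec:model}).
Some change is necessary: we give counterexamples to the logarithmic guarantee for the standard estimate (Proposition~\ref{prop:counter}).
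If every pair has the same number of independent samples, the two estimates coincide, and our bound holds for the standard one (Corollary~\ref{cor:mle}).

The proof (Section~\ref{sec:spi}) applies the bracketing idea of Zurek and Chen~\cite{Zurek} to exponential moments, which compose across unsampled parts of the MDP.
It then averages the local errors along a run in place of a union bound over states.

\section{Preliminaries}

Logarithms are natural, $[y]_+=\max\{y,0\}$, and $\Ind[\cdot]$ is the indicator function.

\begin{definition}[MDP]
An MDP $M=(S,A,\iota,P,R,\gamma)$ consists of finite sets of states $S$ and actions $A$ with $|A|\ge2$, an initial state $\iota$, and a discount factor $\gamma\in(0,1)$.
Each enabled state-action pair $x=(s,a)$, or \emph{pair} for short, has a successor distribution $P(\cdot\mid x)$ and a reward $R(x)\in[-R_{\max},R_{\max}]$.
\end{definition}

A state is \emph{terminal} if it is absorbing and has reward zero.
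Policies are memoryless and may be stochastic.
A policy $\pi$ generates a \emph{run} $x_0,x_1,\dots$ with $x_t=(s_t,a_t)$ and $s_0=\iota$.
Its \emph{performance} is $\rho(\pi,M)=\E^\pi\sum_{t\ge0}\gamma^tR(x_t)$.
Following~\cite{Laroche}, $\Vmax$ is a known bound on the absolute return: $|\sum_t\gamma^tR(x_t)|\le\Vmax$ along every possible run from every state.
One may always take $\Vmax=R_{\max}/(1-\gamma)$.
For $\delta\in(0,1)$ we abbreviate
\begin{equation}\label{eq:HL}
H=\frac1{1-\gamma},\qquad L=\min\{\log(|S||A|),\,H\log|A|\}+\log\frac{30}{\delta}.
\end{equation}

\section{Safe Policy Improvement}

We know all of $M$ except $P$, a behavior policy $\pi_b$, and a data set $\data$.
A policy $\pi_I$ is a \emph{$\zeta$-approximate safe improvement} if
\begin{equation}\label{eq:safe}
\rho(\pi_I,M)\ge\rho(\pi_b,M)-\zeta .
\end{equation}

\subsection{Data and Maximum Likelihood Estimation}

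The data set consists of $2m$ independent \emph{paths}.
Each starts in $\iota$, follows $\pi_b$, and records the pairs it visits.
After a pair is recorded, the path ends if the state is terminal.
Otherwise it continues with a known probability $\kappa\in[\gamma,1]$.
We assume that paths are almost surely finite.
The case $\kappa=1$ describes episodic tasks, and $\kappa=\gamma$ gives the geometric path lengths associated with discounting.
Wienh\"oft et al.\ do not specify how paths end.
Some assumption is needed, since paths that are cut after one step say nothing about later transitions.

The count $\#_\data(x)$ is the number of recorded transitions out of $x$.
Let $B$ bound, for every pair, its expected count in one path given that this count is positive.
We may take $B=1/(1-\kappa)$ if $\kappa<1$, and $B=1$ if paths cannot repeat a state.
The \emph{maximum likelihood MDP} (MLE-MDP) $\tilde M$ replaces $P(\cdot\mid x)$ by the observed successor frequencies.
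Pairs without samples require a convention, such as a self-loop~\cite{Engelen} or a continuation value of zero.

\subsection{SPI with Baseline Bootstrapping}

For a set $K$ of \emph{known} pairs, let $\Pi_K$ be the set of policies with $\pi(a\mid s)=\pi_b(a\mid s)$ for all $(s,a)\notin K$.
We write $\Pi(\Nmin)$ for this set when $K=\{x:\#_\data(x)>\Nmin\}$.
SPIBB returns a policy $\pi_\odot$ that maximizes $\rho(\cdot,\tilde M)$ over $\Pi(\Nmin)$.
Theorem~3 of Wienh\"oft et al.~\cite{Wienhoeft} states that, with probability $1-\delta$, this policy satisfies~\eqref{eq:safe} with
\begin{equation}\label{eq:2s}
\zeta^\ts=\frac{4\Vmax}{1-\gamma}\sqrt{\frac2{\Nmin}\log\frac{8|S|^2|A|^2}{\delta}}-\rho(\pi_\odot,\tilde M)+\rho(\pi_b,\tilde M).
\end{equation}

Condition~\eqref{eq:safe} alone is met by returning $\pi_b$.
To compare thresholds across algorithms we also ask that the freedom granted by the threshold is used:
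\begin{equation}\label{eq:compete}
\rho(\pi_I,M)\ge\max_{\pi\in\Pi(\Nmin)}\rho(\pi,M)-\zeta .
\end{equation}
Since $\pi_b\in\Pi(\Nmin)$, this implies~\eqref{eq:safe}.

\subsection{Limits of the MLE-MDP}

The derivation of~\eqref{eq:2s} inserts auxiliary states so that every pair has two successors.
It then bootstraps these states and applies a concentration bound for two outcomes to the resulting semi-MDP.
An option of that semi-MDP, however, can again end in any of $|S|$ states.
This gap cannot be closed.

\begin{proposition}[Failure of the logarithmic guarantee for $\pi_\odot$]\label{prop:counter}
Fix $\gamma$.
There are $c>0$ and two families of instances, indexed by $\Nmin$, with $|A|=2$ and $\Vmax=1$, in which
\[
\Prob\big(\rho(\pi_\odot,M)\le\rho(\pi_b,M)-c\big)\to1\qquad\text{as }\Nmin\to\infty .
\]
\begin{enumerate}
\item[(a)] In the first family, $|S|=32\Nmin+2$, and the convention for unsampled pairs is arbitrary.
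\item[(b)] In the second, $|S|=\Nmin^3+3$, paths have at most three transitions, and unsampled pairs receive a self-loop or a continuation value of zero.
\end{enumerate}
\end{proposition}

\noindent All proofs are in Appendix~\ref{app:proofs}.
In both families the first term of~\eqref{eq:2s} tends to zero and the rest is nonpositive, so the guarantee is violated.
The families have different causes.
In~(a), the samples that estimate a transition also decide which of its successors become known.
In~(b), a known pair is evaluated through pairs that have no samples.

\section{A Segment Model for SPI}\label{sec:model}

We remove the first cause by selecting and estimating on different halves of the data.
We remove the second by following the recorded paths wherever the policy is bootstrapped.

\subsection{Data-set Transformation}

Split $\data$ into halves $\data_1$ and $\data_2$ of $m$ paths each, with counts $n_1$ and $n_2$.
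Using $\data_1$ alone, choose a set $K$ of pairs with $n_1(x)>0$.
Concrete rules follow in Section~\ref{sec:threshold}.
Let $K(s)=\{a:(s,a)\in K\}$ and $S_K=\{s:K(s)\neq\emptyset\}$.

\begin{definition}[Segments]
Cut each path of $\data_2$ after every occurrence of a pair in $K$.
The nonempty pieces are \emph{segments}.
A segment that directly follows $x\in K$ is an \emph{$x$-segment}.
The first segment of a path is a \emph{$\circ$-segment}, where $\circ$ is a start symbol.
\end{definition}

There are exactly $n_2(x)$ segments for each $x\in K$.
Put $\beta=\gamma/\kappa\le 1$.
For a segment $\omega=(y_0,\dots,y_l)$ with $y_l=(s,a)$ and a function $v\colon S_K\to\mathbb R$, define
\begin{align*}
Z_\circ(\omega,v)&=\sum_{j<l}\beta^jR(y_j)+\beta^l\cdot\begin{cases}v(s)&y_l\in K,\\R(y_l)&y_l\notin K,\end{cases}\\
Z_x(\omega,v)&=R(x)+\gamma Z_\circ(\omega,v)\qquad(x\in K).
\end{align*}

To interpret these quantities, we read discounting as random stopping.
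Let $T$ be independent of the run, with $\Prob(T\ge t)=\gamma^t$ for $t=0,1,\dots$, and put
\[
\Sigma_t=\sum_{j<t}R(x_j),\qquad G=\Sigma_{T+1}.
\]
Then $\E^\pi G=\rho(\pi,M)$.
For $x\in K$, let $\E^\pi_x$ refer to a run with $x_0=x$, and let $\nu$ be the first time $t\ge1$ with $x_t\in K$.
For $x=\circ$, let $\E^\pi_\circ=\E^\pi$, and let $\nu$ be the first such time $t\ge0$.

\begin{lemma}[Preservation of returns]\label{lem:segments}
Fix $\data_1$.
\begin{enumerate}
\item[(a)] There are mutually independent i.i.d.\ sequences $(\omega_{x,i})_{i\ge1}$, one for each $x\in K\cup\{\circ\}$, such that $\omega_{x,i}$ is the $i$-th $x$-segment of $\data_2$ whenever that segment exists.
\item[(b)] Let $\pi\in\Pi_K$. Put $Y=G$ if $\nu>T$, and $Y=\Sigma_\nu+v(s_\nu)$ otherwise.
A fresh $x$-segment $\omega$ can be coupled with the stopped run so that $Z_x(\omega,v)=\E^\pi_x[Y\mid\omega]$.
\end{enumerate}
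\end{lemma}

\subsection{From Segments to a Policy}

Fix an integer $N\ge1$.
We use $N_x=N$ segments for each $x\in K$ and $N_\circ=\min\{m,N\}$ start segments.
A pair $x\in K$ is \emph{short} if $n_2(x)<N$, and $F$ denotes the set of short pairs.
For a function $Q$ on $K$ and $\pi\in\Pi_K$, define on $S_K$
\[
\Phi_*Q(s)=\max_{a\in K(s)}Q(s,a),\qquad
\Phi_\pi Q(s)=\frac{\sum_{a\in K(s)}\pi(a\mid s)Q(s,a)}{\sum_{a\in K(s)}\pi(a\mid s)}.
\]

\begin{definition}[Segment model]
For $\Phi\in\{\Phi_*,\Phi_{\pi_b}\}$, the segment model is the system
\begin{equation}\label{eq:model}
Q(x)=\clip\Big(\frac1{N_x}\sum_{i=1}^{N_x}Z_x(\omega_{x,i},\Phi Q)\Big)\quad\text{for }x\in(K\setminus F)\cup\{\circ\},
\end{equation}
with $Q(x)=-\Vmax$ for $x\in F$.
Here $\clip$ is the projection onto $[-\Vmax,\Vmax]$.
\end{definition}

On $K$, the right-hand side is a monotone $\gamma$-contraction in the maximum norm.
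The two systems thus have unique solutions $Q_*\ge Q_b$, which value iteration computes.
The estimated performances are $\hat\rho_*=Q_*(\circ)$ and $\hat\rho_b=Q_b(\circ)$.
The \emph{improved policy} $\pi_I\in\Pi_K$ moves, in each state $s\in S_K$, all probability that $\pi_b$ gives to $K(s)$ to a maximizer of $Q_*(s,\cdot)$ over $K(s)$.

\section{SPI in the Segment Model}\label{sec:spi}

We bound the error of one equation in~\eqref{eq:model}, propagate such errors to the initial state, and then average them.
In the next three lemmas, rewards are scaled so that $\Vmax=1$.
Fix $\eta\in(0,1/10]$ and a sign $\sigma\in\{-1,1\}$, and put $\theta=\sigma\eta$ and $\lambda=1-0.9/H$.
By Lemma~\ref{lem:segments}(a), system~\eqref{eq:model} makes sense with any subset of $K$ in the role of $F$.
Let $Q$ be its solution.
The \emph{slack} at $x\notin F$ is
\[
\ell_x=N_x\Big[\theta Q(x)-\log\E_\omega e^{\theta Z_x(\omega,\Phi Q)}\Big]_+\,\Ind[\sigma Q(x)>-1],
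\]
where the expectation is over a fresh $x$-segment, with $Q$ held fixed.
Although $Q$ depends on the samples at $x$, the slack has the tail of a single Chernoff bound.

\begin{lemma}\label{lem:slack}
Fix $\data_1$, a set $F\subseteq K$, an element $x\in(K\setminus F)\cup\{\circ\}$, and all segments other than $\omega_{x,1},\dots,\omega_{x,N_x}$.
Then $\Prob(\ell_x\ge u)\le e^{-u}$ for all $u>0$.
\end{lemma}

The next lemma is deterministic.
It allows a set $\cX$ of exceptional pairs, which is empty except in the proof of Theorem~\ref{thm:threshold}(b).

\begin{lemma}\label{lem:propagate}
Let $\cX\supseteq F$ be a set of pairs, and set $\ell_x=0$ for all pairs outside $K\setminus\cX$.
Let $\tau\le\infty$ be the first time at which the run is in the state of a pair from $\cX$.
If $\pi\in\Pi_K$ satisfies $\sigma\Phi Q\le\sigma\Phi_\pi Q$, then
\[
\sigma\big(Q(\circ)-\rho(\pi,M)\big)\le1.1\,\eta+\frac{1.25\,\ell_\circ}{\eta N_\circ}+\frac{1.5}{\eta N}\sum_{t\ge0}\lambda^t\,\E^\pi\ell_{x_t}+3\,\E^\pi\lambda^\tau .
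\]
\end{lemma}

In a large MDP, some pairs will have a large slack.
A policy has only $|A|^t$ ways to choose its first $t$ actions, which limits how quickly it can reach them.

\begin{lemma}\label{lem:average}
Let $(\ell_x)$ be nonnegative random variables indexed by the pairs, with $\Prob(\ell_x\ge u)\le e^{-u}$ for $u>0$ and arbitrary dependence.
With probability at least $1-\delta'$, every policy $\pi$ satisfies
\[
(1-\lambda)\sum_{t\ge0}\lambda^t\,\E^\pi\ell_{x_t}\le\frac43\left(\min\left\{\log(|S||A|),\frac{\log|A|}{1-\lambda}\right\}+\log\frac4{\delta'}\right).
\]
\end{lemma}

Together, the lemmas give our main result.
Recall $H$ and $L$ from~\eqref{eq:HL}.

\begin{theorem}[Segment-based improvement guarantee]\label{thm:main}
Let $N\ge100HL$ and $m\ge N/H$.
With probability at least $1-\delta/2$, either some pair is short or both of the following hold.
\begin{enumerate}
\item[(a)] The policy $\pi_I$ is a $\zeta^\seg$-approximate safe improvement over $\pi_b$, where
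\[
\zeta^\seg=10\Vmax\sqrt{\frac{L}{(1-\gamma)N}}-\hat\rho_*+\hat\rho_b .
\]
\item[(b)] $\displaystyle\rho(\pi_I,M)\ge\max_{\pi\in\Pi_K}\rho(\pi,M)-10\Vmax\sqrt{\frac{L}{(1-\gamma)N}}$.
\end{enumerate}
\end{theorem}

Short pairs are visible in the data, and keeping $\pi_b$ when one occurs is safe.
For a given loss $\zeta\in(0,\Vmax]$ it therefore suffices to take $N$ equal to
\[
N^\seg=\left\lceil\frac{100\,\Vmax^2L}{(1-\gamma)\zeta^2}\right\rceil .
\]
Since $L\le H\log|A|+\log(30/\delta)$, this number is bounded independently of $|S|$.
If all pairs are known, segments are single transitions, and we obtain a statement about the standard estimate.

\begin{corollary}[Full coverage]\label{cor:mle}
Let $\tilde M$ be estimated from $N\ge100HL$ independent successor samples of every pair, and let $\pi_I$ be optimal in $\tilde M$ from every state.
With probability at least $1-\delta/2$, statements (a) and (b) hold, where $\Pi_K$ is the set of all policies, $\hat\rho_*=\rho(\pi_I,\tilde M)$, and $\hat\rho_b=\rho(\pi_b,\tilde M)$.
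\end{corollary}

\subsection{The Optimal Threshold}\label{sec:threshold}

It remains to choose $K$ and to compare $\pi_I$ with the class $\Pi(\Nmin)$, which is defined by the counts in the whole data set.

\begin{theorem}[Sufficient thresholds]\label{thm:threshold}
Let $\zeta\in(0,\Vmax]$.
\begin{enumerate}
\item[(a)] Let $N=N^\seg$, $m\ge N/H$, $r=\sqrt{2B\log(4|S||A|/\delta)}$, and $K=\{x:n_1(x)\ge(\sqrt N+r)^2\}$.
With probability at least $1-\delta$, no pair is short, both conclusions of Theorem~\ref{thm:main} hold, and~\eqref{eq:compete} holds with
\[
\Nmin=2(\sqrt N+2r)^2\le4N^\seg+32B\log\frac{4|S||A|}{\delta}.
\]
\item[(b)] Let $\kappa=\gamma$, $N=\lceil400\Vmax^2HL/\zeta^2\rceil$, and $K=\{x:n_1(x)\ge20N\}$.
If $m<N/H$, set $\pi_I=\pi_b$.
For every $m$, with probability at least $1-\delta$, inequality~\eqref{eq:compete} holds with $\Nmin=85N$.
\end{enumerate}
\end{theorem}

In both parts $\pi_I\in\Pi(N)$.
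Part~(a) covers every $\kappa$ and has small constants, but its margin $r$ depends on $|S|$.
Part~(b) removes this dependence by tolerating short pairs.
Its threshold cannot be improved.

\begin{theorem}[Necessary threshold]\label{thm:lower}
Fix $\kappa=\gamma\ge1/2$, $|S|\ge4$, $|A|\ge2$, $\delta\le1/16$, and $0<\zeta\le\Vmax/1200$.
Suppose that an algorithm achieves~\eqref{eq:compete} with probability at least $1-\delta$ for every MDP with these parameters, every $\pi_b$, and every $m$.
Then
\[
\Nmin\ge10^{-6}\,\frac{\Vmax^2L}{(1-\gamma)\zeta^2}.
\]
\end{theorem}

\paragraph{Comparison of Different $\Nmin$.}
Table~\ref{tab:orders} lists the orders of the thresholds.
In the range of Theorem~\ref{thm:lower}, our bounds match in $|S|$, $|A|$, $\gamma$, $\zeta$, and $\delta$ simultaneously.
In particular, the optimal threshold grows with $\log|S|$ until $|S|$ is about $|A|^H$, and then stops growing.

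\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Method & Order of $\Nmin\,\zeta^2/\Vmax^2$ & Remark\\
\midrule
Standard SPIBB~\cite{Laroche} & $H^2\,(|S|+\log(|A|/\delta))$ & as stated there\\
Two-successor SPIBB~\cite{Wienhoeft,Engelen} & $H^2\log(|S||A|/\delta)$ & see Proposition~\ref{prop:counter}\\
Theorem~\ref{thm:threshold}(a) & $HL+B(\zeta/\Vmax)^2\log(|S||A|/\delta)$ & any $\kappa$\\
Theorem~\ref{thm:threshold}(b) & $HL$ & $\kappa=\gamma$\\
Lower bound (Theorem~\ref{thm:lower}) & $HL$ & $\kappa=\gamma$\\
\bottomrule
\end{tabular}
\caption{Thresholds for a small loss $\zeta$, with $L=\min\{\log(|S||A|),H\log|A|\}+\log(30/\delta)$.}
\label{tab:orders}
\end{table}

\section{Evaluation of the Bounds}

We evaluate the formulas for the parameters used in~\cite{Wienhoeft}, namely $|A|=4$, $\Vmax=1$, and $\delta=\zeta=0.1$, and we take $B=H$.
Here $\Nmin^\ts$ is the threshold obtained from~\eqref{eq:2s}.
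The last column includes the cost of splitting the data.

\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
$|S|$ & $\gamma$ & $\Nmin^\ts$ & $N^\seg$ & $\Nmin$ of Theorem~\ref{thm:threshold}(a)\\
\midrule
$100$ & $0.95$ & $2.1\cdot10^7$ & $2.3\cdot10^6$ & $4.9\cdot10^6$\\
$100$ & $0.99$ & $5.2\cdot10^8$ & $1.2\cdot10^7$ & $2.5\cdot10^7$\\
$10^{30}$ & $0.95$ & $1.9\cdot10^8$ & $6.7\cdot10^6$ & $1.5\cdot10^7$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Discussion.}
For $100$ states, the threshold falls by a factor of about $4$ at $\gamma=0.95$ and about $21$ at $\gamma=0.99$.
It remains far above the values used when $\Nmin$ is tuned as a hyperparameter.
These numbers compare worst-case guarantees; we have not run benchmark experiments.

\section{Related Work}

The closest works are SPIBB~\cite{Laroche} and its analysis by Wienh\"oft et al.~\cite{Wienhoeft}.
Engelen et al.~\cite{Engelen} tighten the conversion of an $L_1$ error into a performance loss, which changes the constant for small losses.
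Proposition~\ref{prop:counter} also applies to their combination of this step with the two-successor bound.
Scholl et al.~\cite{Scholl} found a different problem in the guarantees for soft baseline bootstrapping.

Collapsing a path between its visits to a well-sampled set is an established idea.
Laroche et al.\ use a semi-MDP in their proof, and Sharma et al.~\cite{Sharma} plan in a semi-MDP estimated from data.
The safety bound of the latter depends on the number of well-sampled pairs in place of $|S||A|$.
Mou and Qian~\cite{Mou} analyze the corresponding subgraph estimator for evaluating a fixed policy.
Li et al.~\cite{Li} use one half of the trajectories to decide how many samples to take from the other.

When a simulator provides samples of every pair, the optimal dependence on the horizon is known~\cite{Azar,Agarwal}.
Zurek and Chen~\cite{Zurek} recently obtained the sharp error $O(\sqrt{H^3\log(|S||A|/\delta)/N})$ for rewards in $[0,1]$.
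Lemma~\ref{lem:slack} adapts their monotone residual argument, which refines the absorbing MDPs of Agarwal et al.~\cite{Agarwal}.
Their guarantee holds from all states at once, and for that goal they show that $\log|S|$ is necessary.
Corollary~\ref{cor:mle} shows that this term can be capped when performance is measured from one initial state, as in SPI.
Sample sizes independent of $|S|$ go back to sparse sampling~\cite{Kearns}, which draws fresh samples at every node of a search tree.

Finally, we use several classical tools.
Exponential Bellman equations come from risk-sensitive control~\cite{Howard}.
The numbers $C_t$ in the proof of Lemma~\ref{lem:average} are a form of the cumulative reachability of Xie et al.~\cite{Xie}.
The reordering of paths in the proof of Theorem~\ref{thm:threshold}(b) is the abelian property of Diaconis and Fulton~\cite{Diaconis}.
The leaves of our lower bound instance follow Azar et al.~\cite{Azar}.

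\section{Conclusion}

We proved a guarantee for baseline bootstrapping whose sample requirement is smaller by a factor of the horizon than the one claimed before and is bounded in the number of states.
For paths of geometric length, the resulting threshold is minimax optimal.
The guarantee concerns the segment model, and our counterexamples show that it cannot hold for unmodified SPIBB.
The optimal dependence on $B$ for longer paths remains open.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, rewards are scaled so that $\Vmax=1$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Write $N=\Nmin$.
In both families the actions are $a$ and $b$, the behavior policy is uniform, and there are $4N$ paths.
Unspecified rewards are zero.

(a) From $\iota$, action $a$ leads to a uniformly random state among $u_1,\dots,u_{32N}$, and action $b$ leads to a state $z$.
All these states are absorbing.
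Set $R(u_j,a)=1/H$, $R(u_j,b)=-1/H$, and $R(z,\cdot)=1/(2H)$.
Then $\rho(\pi_b,M)=\gamma/4$.
Let $\kappa=1-N^{-3}$, which is at least $\gamma$ for large $N$.

With probability $1-O(1/N)$, all paths have more than $4N$ transitions.
By Hoeffding's inequality, both outcomes of $4N$ fair coins occur more than $N$ times, except with probability $2e^{-N/2}$.
Apply this to the first actions of the paths and to the next $4N$ actions within each path.
With probability tending to one, all pairs at all visited states are known.
No other state is reachable in $\tilde M$, so the convention is irrelevant.

In $\tilde M$, action $a$ at $\iota$ can then achieve $\gamma$, while $b$ achieves $\gamma/2$.
Hence $\pi_\odot$ plays $a$ at $\iota$.
At most $4N$ of the states $u_j$ were visited, and at the others $\pi_\odot$ follows $\pi_b$ and has value zero.
Thus $\rho(\pi_\odot,M)\le\gamma/8$.

(b) Let $\kappa=1$.
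From $\iota$, action $a$ leads to a uniformly random state among $u_1,\dots,u_{N^3}$.
Both actions at $u_j$ lead to a state $w$.
Both actions at $w$ have reward $-1$ and lead to a terminal state.
Action $b$ at $\iota$ has reward $-g$ and leads to the terminal state, where $\gamma^2/(2-\gamma)<g<\gamma^2$.

With probability tending to one, both actions at $\iota$ are known, both actions at $w$ are sampled, and no $u_j$ is visited twice.
Each visited $u_j$ then has one unsampled action and is bootstrapped.
Its value in $\tilde M$ is $-\gamma/(2-\gamma)$ with self-loops and $-\gamma/2$ with continuation value zero.
In both cases the estimated value of $(\iota,a)$ exceeds $-g$.
So $\rho(\pi_\odot,M)=-\gamma^2$, whereas $\rho(\pi_b,M)=-(\gamma^2+g)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segments}]
(a) To draw $\omega_{x,i}$, take a state from $P(\cdot\mid x)$, or $\iota$ if $x=\circ$.
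Record a path from there until it contains a pair of $K$ or ends.
Give each $x\in K$ also a sequence of independent coins with success probability $\kappa$.
Now build the paths in order.
Path $j$ begins with $\omega_{\circ,j}$.
Whenever it arrives at $x\in K$, it takes the next unused coin of $x$.
It ends on failure, and on success it appends the next unused segment of $x$.
Each variable is unrevealed until it is used.
By the Markov property, the resulting paths have the law of $\data_2$.

(b) A policy $\pi\in\Pi_K$ can be executed by drawing an action from $\pi_b$ and, if the pair lies in $K$, redrawing it from $\pi(\cdot\mid s)$ conditioned on $K(s)$.
The run and the segment can thus share all states and actions up to $s_\nu$ or the end of the segment.
After each pair of the segment outside $K$, let the run survive if both the $\kappa$-coin of the path and an independent $\beta$-coin succeed.
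This has probability $\gamma$, as required.
For $x\in K$, survival after $x_0=x$ is decided by a separate $\gamma$-coin.

Given $\omega=(y_0,\dots,y_l)$, the run reaches position $j\le l$ with probability $\beta^j$ if $x=\circ$, and $\gamma\beta^j$ otherwise.
If $y_l\notin K$, then the $\kappa$-coin failed or the state is terminal, so nothing after $y_l$ contributes to $Y$.
Summing the contributions gives $Z_x(\omega,v)$.
\end{proof}

\paragraph{Moments of the stopped return.}
Along a run, let $\Gamma_t=\sum_{j\ge0}\gamma^jR(x_{t+j})\in[-1,1]$.
Since $R(x_j)=\Gamma_j-\Gamma_{j+1}+\Gamma_{j+1}/H$, we have $|\Sigma_t|\le2+t/H$.
Moreover, $\gamma e^{\eta/H}\le\gamma/(1-\eta/H)\le1-(1-\eta)/H\le\lambda$.
Hence
\begin{equation}\label{eq:weight}
\Prob(T\ge t)\,e^{\theta\Sigma_t}\le e^{2\eta}\lambda^t .
\end{equation}
With Lemma~\ref{lem:segments}(b), this shows that all exponential moments below are finite.
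We claim that every policy satisfies
\begin{equation}\label{eq:mgf}
\log\E^\pi e^{\theta G}\le\theta\rho(\pi,M)+1.1\,\eta^2 .
\end{equation}
Fix the run, and let $f_t=\E_T\exp(\theta(\sum_{j=0}^{T}R(x_{t+j})-\Gamma_t))$.
These numbers are uniformly bounded, and they are at least $1$ by Jensen's inequality.
With $u=\theta\Gamma_{t+1}$, conditioning on whether $T=0$ gives
\[
f_t-1=\big[(1-\gamma)e^{-\gamma u}+\gamma e^{(1-\gamma)u}-1\big]+\gamma e^{(1-\gamma)u}(f_{t+1}-1).
\]
The bracket equals $\E e^{u\xi}-1$ for a centered variable $\xi$ with $|\xi|\le1$ and variance at most $1/H$.
By the power series, it is at most $(e^\eta-1-\eta)/H\le0.52\,\eta^2/H$.
The coefficient of $f_{t+1}-1$ is at most $\lambda$.
Taking suprema over $t$ yields $f_0-1\le0.52\,\eta^2/0.9\le0.6\,\eta^2$.
Thus $\E^\pi e^{\theta G}\le e^{0.6\eta^2}\E^\pi e^{\theta\Gamma_0}$, and Hoeffding's lemma for $\Gamma_0\in[-1,1]$ proves~\eqref{eq:mgf}.

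\begin{proof}[Proof of Lemma~\ref{lem:slack}]
For $z\in[-1,1]$, let $Q^z$ solve~\eqref{eq:model} with the equation at $x$ replaced by $Q^z(x)=z$, and put $v^z=\Phi Q^z$.
This family does not depend on the segments of $x$.
By contraction, $\|v^z-v^{z'}\|_\infty\le|z-z'|$.
By uniqueness, $Q^{\hat z}=Q$ for $\hat z=Q(x)$.
Define
\[
\psi(z)=\frac1{N_x}\sum_{i=1}^{N_x}Z_x(\omega_{x,i},v^z)-z,\qquad
\varphi(z)=\log\E_\omega e^{\theta Z_x(\omega,v^z)} .
\]
Since $Z_x$ is $1$-Lipschitz in $v$, the function $\psi$ is nonincreasing and $\varphi$ is continuous.
The set $I=\{z\in[-1,1]:\theta z-\varphi(z)\ge u/N_x\}$ is therefore compact, and it does not depend on the segments of $x$.
If $I$ is empty, then $\ell_x<u$.
Otherwise let $z_0$ minimize $\sigma z$ over $I$.

Suppose that $\ell_x\ge u$.
Then $\hat z\in I$ and $\sigma\hat z>-1$.
As $\hat z=\clip(\hat z+\psi(\hat z))$, the second property gives $\sigma\psi(\hat z)\ge0$.
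As $\sigma z_0\le\sigma\hat z$, monotonicity gives $\sigma\psi(z_0)\ge0$.
Therefore
\[
\sum_{i=1}^{N_x}\theta Z_x(\omega_{x,i},v^{z_0})\ge N_x\theta z_0\ge N_x\varphi(z_0)+u .
\]
The summands are i.i.d., and the exponential of their sum has mean $e^{N_x\varphi(z_0)}$.
By Markov's inequality, this event has probability at most $e^{-u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:propagate}]
For $x\in K\cup\{\circ\}$, put
\[
U(x)=e^{\theta Q(x)},\qquad W(x)=\E^\pi_xe^{\theta G},\qquad D(x)=[U(x)-W(x)]_+ .
\]
We have $U\le e^\eta$, and $W\ge e^{-\eta}$ by Jensen's inequality.
Hence $D\le2\eta e^\eta$.

Let $v=\Phi Q$.
The hypothesis on $\pi$ and Jensen's inequality give $e^{\theta v}\le e^{\theta\Phi_\pi Q}\le\Phi_\pi U$.
Given the history up to $s_\nu$, the action $a_\nu$ is distributed according to the weights that define $\Phi_\pi$.
So Lemma~\ref{lem:segments}(b) and conditional Jensen yield
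\[
\E_\omega e^{\theta Z_x(\omega,v)}\le\E^\pi_x\big[\Ind[\nu>T]e^{\theta G}\big]+\E^\pi_x\big[\Ind[\nu\le T]e^{\theta\Sigma_\nu}U(x_\nu)\big].
\]
Because $T$ is memoryless, the right-hand side with $W$ in place of $U$ equals $W(x)$.

Let $x\notin\cX$.
If $\sigma Q(x)=-1$, then $U(x)=e^{-\eta}$ and $D(x)=0$.
Otherwise the definition of the slack gives
$\E_\omega e^{\theta Z_x(\omega,v)}\ge U(x)e^{-\ell_x/N_x}\ge U(x)-e^\eta\ell_x/N_x$.
In both cases,
\[
D(x)\le\frac{e^\eta\ell_x}{N_x}+\E^\pi_x\big[\Ind[\nu\le T]e^{\theta\Sigma_\nu}D(x_\nu)\big].
\]
Iterate this inequality from $\circ$ along the successive visits to $K$.
Stop at the first visit to $K\cap\cX$, which is not earlier than $\tau$, and use $D\le2\eta e^\eta$ there.
By~\eqref{eq:weight}, a visit at time $t$ has weight at most $e^{2\eta}\lambda^t$.
In particular, the remainder after $k$ rounds is $O(\lambda^k)$.
We obtain
\[
D(\circ)\le\frac{e^\eta\ell_\circ}{N_\circ}+\frac{e^{3\eta}}N\sum_{t\ge0}\lambda^t\,\E^\pi\ell_{x_t}+2\eta e^{3\eta}\,\E^\pi\lambda^\tau .
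\]
Finally, $\theta Q(\circ)\le\log(W(\circ)+D(\circ))\le\log W(\circ)+e^\eta D(\circ)$.
Insert~\eqref{eq:mgf}, divide by $\eta$, and use $e^{2\eta}\le1.25$ and $e^{4\eta}\le1.5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
For $x=(s,a)$, let $c_t(x)=\sup_\pi\Prob^\pi(s_t=s)$, and let $C_t=\sum_xc_t(x)$.
These numbers are deterministic.
Under any policy, a history with $t$ actions is at most $|A|^t$ times as likely as under the uniform policy.
Hence $1\le C_t\le\min\{|S||A|,|A|^{t+1}\}$.

Put $w_t=(1-\lambda)\lambda^t$ and $X_t=C_t^{-1}\sum_xc_t(x)e^{3\ell_x/4}$.
The tail bound gives $\E e^{3\ell_x/4}\le4$.
By Markov's inequality, $\sum_tw_tX_t\le4/\delta'$ with probability at least $1-\delta'$.
For every $\pi$, two applications of Jensen's inequality give
\[
\frac34\sum_tw_t\,\E^\pi\ell_{x_t}\le\sum_tw_t\log(C_tX_t)\le\sum_tw_t\log C_t+\log\sum_tw_tX_t .
\]
The claim follows from $\sum_tw_t(t+1)=1/(1-\lambda)$.
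\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\data_1$, and consider~\eqref{eq:model} with $F=\emptyset$ on the sequences of Lemma~\ref{lem:segments}(a).
Whenever no pair is short, this is the system that the algorithm solves.
It thus suffices to bound the failure probability for this system, without conditioning on the counts.
Set $\eta=\sqrt{HL/N}\le1/10$, and consider three choices of $(\Phi,\sigma)$:
\[
(\Phi_*,1),\qquad(\Phi_*,-1),\qquad(\Phi_{\pi_b},-1).
\]
For each, Lemma~\ref{lem:slack} gives $\ell_\circ\le L$ except with probability $\delta/30$.
Lemmas~\ref{lem:slack} and~\ref{lem:average} give, except with probability $\delta'=4\delta/30$,
\[
\sum_t\lambda^t\,\E^\pi\ell_{x_t}\le\frac{H}{0.9}\cdot\frac43\cdot\frac{L}{0.9}\le1.65\,HL\qquad\text{for all }\pi .
\]
All six bounds hold with probability at least $1-\delta/2$.
Since $N_\circ\ge N/H$, the right-hand side in Lemma~\ref{lem:propagate} with $\cX=\emptyset$ is then at most $(1.1+1.25+1.5\cdot1.65)\eta\le5\eta$.

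The hypothesis of that lemma holds for $\pi_I$ in the first case, for all $\pi\in\Pi_K$ in the second, and for $\pi_b$ in the third.
Thus
\begin{equation}\label{eq:three}
\hat\rho_*\le\rho(\pi_I,M)+5\eta,\qquad
\hat\rho_*\ge\max_{\pi\in\Pi_K}\rho(\pi,M)-5\eta,\qquad
\hat\rho_b\ge\rho(\pi_b,M)-5\eta .
\end{equation}
The first and third inequalities give~(a), and the first and second give~(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
Let $K$ contain all pairs.
A segment is then a single pair with some state $s'$, so $Z_x(\omega,v)=R(x)+\gamma v(s')$ and $Z_\circ(\omega,v)=v(\iota)$.
The given samples serve as the sequences of Lemma~\ref{lem:segments}, and we take $N_\circ=N$.
Every run of $\tilde M$ is a possible run of $M$, so the action values of $\tilde M$ lie in $[-1,1]$ and solve~\eqref{eq:model}.
No pair is short, and the preceding proof applies.
\end{proof}

\paragraph{Concentration of counts.}
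Let $\xi$ be the count of a fixed pair in one path.
By the Markov property, given $\xi\ge1$, it is geometric with some mean $b\le B$.
For $t<1/B$, the moment generating function of this geometric law is $1/(1-b(1-e^{-t}))\le1/(1-bt)$.
So $\E e^{t\xi}\le1+t\,\E\xi/(1-bt)$, and $t/(1-bt)$ is nondecreasing in $b$.
The count $n$ in any fixed number of paths therefore satisfies
\begin{equation}\label{eq:countmgf}
\log\E e^{tn}\le\frac{t\,\E n}{1-Bt}\qquad\text{for all real }t<1/B .
\end{equation}
Taking $t=\pm1/(2B)$ gives
\begin{equation}\label{eq:counttail}
\Prob(n\ge k)\le\exp\Big(\frac{2\E n-k}{2B}\Big),\qquad
\Prob(n\le k)\le\exp\Big(\frac{k-\frac23\E n}{2B}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Fix a pair and $k>0$.
Put $\alpha=r/\sqrt k$, $t'=\alpha/(2B)$, and $t=t'/(1+\alpha)$.
Then $1/t-B=1/t'+B$, so~\eqref{eq:countmgf} gives $\E e^{tn_1-t'n_2}\le1$.
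If $n_2\le k$ and $n_1\ge(\sqrt k+r)^2=(1+\alpha)^2k$, then $tn_1-t'n_2\ge r^2/(2B)$.
This event thus has probability at most $\delta/(4|S||A|)$.

Apply this to all pairs with $k=N$, and again with the halves exchanged and $k=(\sqrt N+r)^2$.
With probability at least $1-\delta/2$, no pair is short, and every pair outside $K$ has total count below $2(\sqrt N+2r)^2$.
Then $\Pi(\Nmin)\subseteq\Pi_K$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Here $B=H$.
Put $q=e^{-N/(2H)}\le e^{-200L}$.
Suppose first that $m<N/H$.
The length of a path is dominated by a geometric variable of mean $H$.
As in~\eqref{eq:counttail}, $\data$ has more than $85N$ transitions with probability at most $e^{(4N-85N)/(2H)}\le\delta$.
Otherwise $\Pi(\Nmin)=\{\pi_b\}$, and the claim holds.
From now on, $m\ge N/H\ge2$.

\emph{Step 1: counts.}
Fix a pair, and let $n'$ be its count in $\lfloor m/2\rfloor\ge m/3$ paths that are independent of $\data_1$.
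Then
\begin{equation}\label{eq:q}
\Prob(n_1\ge20N,\ n'\le N)\le q,\qquad\Prob(n_1\le20N,\ n_2\ge65N)\le q .
\end{equation}
Both follow from~\eqref{eq:counttail}, by distinguishing whether $\E n_1\ge9N$ in the first case and whether $\E n_1\ge32N$ in the second.
Call a pair \emph{missed} if it lies outside $K$ and its total count exceeds $85N$.
By~\eqref{eq:q}, each pair is short or missed with probability at most $2q$.

If $\log(|S||A|)\le H\log|A|$, then $2q|S||A|\le\delta/2$, and a union bound and Theorem~\ref{thm:main} finish the proof.
So assume that $L=H\log|A|+\log(30/\delta)$.

\emph{Step 2: the short set is stable.}
For $x\in K\cup\{\circ\}$, replace $\omega_{x,1},\dots,\omega_{x,N_x}$ by independent copies in the construction of Lemma~\ref{lem:segments}(a).
Let $F^x$ be the resulting short set, and put $F^x=F$ for pairs outside $K$.
We claim that, with the probability taken over $\data_1$ as well,
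\begin{equation}\label{eq:stable}
\Prob(F\ne F^x)\le4NHq .
\end{equation}

For fixed coins and segments, the final counts on $K$ do not depend on the order in which the paths are advanced.
Indeed, suppose that one complete order uses $k(y)$ coins at each $y\in K$.
Consider the first time at which another order needs coin $k(y)+1$ at some $y$.
Until then it has used only segments that the first order uses, and these produce just $k(y)$ arrivals at $y$.
This is a contradiction, and by symmetry the two orders use the same coins and segments.

Now fix $i\le N_x$ and use the following order.
Build the paths one by one, but suspend the path that is assigned $\omega_{x,i}$, if there is one, without revealing that segment.
Resume it after all other paths have ended.
Let $F^-$ be the set of pairs in $K$ with count below $N$ just before the resumption.
This set does not depend on $\omega_{x,i}$.

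If we instead completed the suspended path with separate randomness, we would obtain $m$ i.i.d.\ paths independent of $\data_1$.
The first $\lfloor m/2\rfloor$ or the last $\lfloor m/2\rfloor$ of them do not include the suspended one.
So~\eqref{eq:q} gives $\Prob(y\in F^-)\le2q$ for every pair $y$.

The resumed part uses only unrevealed variables.
Given $\data_1$ and the past, it is a fresh path after a transition from $x$, or from $\iota$ if $x=\circ$.
This law does not involve $K$, and such a path records at most $H$ pairs in expectation.
Since $F\ne F^-$ requires it to visit $F^-$, we get $\Prob(F\ne F^-)\le2Hq$.
Resampling $\omega_{x,i}$ leaves $F^-$ unchanged, so it changes $F$ with probability at most $4Hq$.
Resampling the $N_x\le N$ segments one at a time proves~\eqref{eq:stable}.

\emph{Step 3: exceptional pairs are hard to reach.}
Let $\cX$ consist of the short pairs, the missed pairs, and the pairs $x$ with $F\ne F^x$.
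Each pair belongs to $\cX$ with probability at most $6NHq$.
Put $t_0=\lceil2H\log(40/\zeta)\rceil$, so that $\lambda^{t_0}\le\zeta/40$.
With $y=N/H\ge400L/\zeta^2$, and using $L\ge H\log|A|$, $L\ge3$, and $\zeta\le1$, we have
\[
\log(NH)=\log y+2\log H\le\frac y4+2L,\qquad
\log\frac{1920}{\delta\zeta}\le\frac{4L}\zeta,\qquad
t_0\log|A|\le\frac{12L}\zeta .
\]
These three terms sum to at most $y/2$.
Hence $1920\,NH|A|^{t_0}q\le\delta\zeta$.

With $c_t$ from the proof of Lemma~\ref{lem:average}, let $X=\sum_{t<t_0}\sum_{x\in\cX}c_t(x)$.
Then $\E X\le2|A|^{t_0}\cdot6NHq\le\delta\zeta/160$.
So $X\le\zeta/40$ except with probability $\delta/4$, and in that case
\begin{equation}\label{eq:hit}
\E^\pi\lambda^\tau\le X+\lambda^{t_0}\le\zeta/20\qquad\text{for all }\pi .
\end{equation}
By~\eqref{eq:stable}, also $F=F^\circ$ except with probability $\delta/4$.

\emph{Step 4: conclusion.}
Set $\eta=\sqrt{HL/N}\le\zeta/20$.
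If $x\in K\setminus\cX$, its slack equals the slack in the system with $F^x$ in the role of $F$.
That set is determined by variables other than $\omega_{x,1},\dots,\omega_{x,N_x}$.
Conditioning on them, Lemma~\ref{lem:slack} shows that $\ell_x\Ind[x\in K\setminus\cX]$ has tail at most $e^{-u}$.
The same holds for $\ell_\circ\Ind[F=F^\circ]$.

The six bounds in the proof of Theorem~\ref{thm:main} thus hold for these variables, except with probability $\delta/2$.
Assume these bounds and the two events of Step~3, which together have probability at least $1-\delta$.
By Lemma~\ref{lem:propagate} and~\eqref{eq:hit}, the inequalities~\eqref{eq:three} hold with $5\eta+3\zeta/20\le2\zeta/5$ in place of $5\eta$.
Hence $\pi_I$ is within $4\zeta/5$ of every policy in $\Pi_K$.

Finally, let $\pi\in\Pi(\Nmin)$.
Let $\pi'$ follow $\pi_b$ in states that have a missed pair, and $\pi$ elsewhere.
Then $\pi'\in\Pi_K$, and the two policies agree before time $\tau$.
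So $\rho(\pi,M)-\rho(\pi',M)\le2\,\E^\pi\gamma^\tau\le\zeta/10$, which proves~\eqref{eq:compete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Instances.}
Let $k=|A|$, and let $d$ be the largest integer in $[0,H]$ with $2k^d\le|S|$.
Take a complete $k$-ary tree of depth $d$ rooted at $\iota$, and one terminal state.
These are at most $2k^d$ states, and any remaining states are unreachable.
At an inner node, each action moves to its own child with reward zero, and $\pi_b$ is uniform.
At a leaf, each action has reward $1/H$ and either stays at the leaf or exits to the terminal state.
We call $k-1$ of the actions at each leaf \emph{arms}.
The behavior policy plays each arm with probability $1/(kH)$ and the last action otherwise.

There are $J=(k-1)k^d\ge2$ arms, and $k^{d+1}\le2J\le J^2$.
By maximality of $d$, either $d+1>H$ or $|S||A|<2k^{d+2}\le k^{3(d+1)}$.
So the minimum in~\eqref{eq:HL} is at most $6\log J$.
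Thus $u=\log(J/\delta)$ satisfies $u\ge L/6$ and $u\ge\log32$.

Let $\alpha=40\zeta\le1/30$.
In the MDP $M_j$, arm $j$ exits with probability $(1-\alpha)/H$, and all other leaf actions exit with probability $1/H$.
We write $\Prob_j$ for the law of the data and the output under $M_j$.

\emph{A good policy identifies the arm.}
Suppose that $\pi$ reaches the leaf of arm $j$ with probability $p_j$ and plays $j$ there with probability $v_j$.
These numbers do not depend on the instance, and $\sum_jp_jv_j\le1$.
With $f(v)=1/(1+\gamma-\gamma\alpha v)$,
\[
\rho(\pi,M_j)=\gamma^d\big((1-p_j)f(0)+p_jf(v_j)\big).
\]
As $f$ is convex, $\pi$ falls short of the optimum by at least $(1-p_jv_j)\Delta$, where
\[
\Delta=\gamma^d(f(1)-f(0))\ge\gamma^H\frac{\gamma\alpha}{(1+\gamma)^2}\ge\frac14\cdot\frac{2\alpha}9>2\zeta .
\]
Let $E_j$ be the event that the output has $p_jv_j>1/2$.
These events are disjoint, and $E_j$ occurs whenever the output is $\zeta$-optimal in $M_j$.

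\emph{All pairs of the tree are known.}
The guarantee for $\Nmin$ implies the guarantee for the threshold $N=\max\{\Nmin,9Hu\}$.
Take $m=\lceil2N(k/\gamma)^{d+1}\rceil$.
A path reaches a given leaf with probability $(\gamma/k)^d$ and then records between $H/2$ and $H$ pairs there in expectation.
So the expected count of an arm in one path lies between $\frac12(\gamma/k)^{d+1}$ and $(\gamma/k)^{d+1}$.
The lower bound also holds for all other pairs of the tree.
In $\data$, each pair of the tree thus has expected count at least $2N$, and each arm has expected count at most $5N$.

The tree has at most $4J$ pairs.
By~\eqref{eq:counttail}, all their counts exceed $N$, except with probability $4Je^{-N/(6H)}\le4\delta e^{-u/2}\le\delta$.
When they do, $\Pi(N)$ contains a policy of optimal performance.
Therefore $\Prob_j(E_j)\ge1-2\delta\ge7/8$ for all $j$.

\emph{Information.}
By disjointness, some $j\ne1$ has $\Prob_1(E_j)\le2\delta/(J-1)\le4\delta/J$.
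The binary relative entropy satisfies $\kl(a,b)\ge a\log(1/b)-\log2$.
So the data processing inequality gives
\[
\KL(\Prob_j\,\|\,\Prob_1)\ge\tfrac78(u-\log4)-\log2>0.3\,u .
\]
The two MDPs differ only at arms $1$ and $j$.
Since $\kl(a,b)\le(a-b)^2/(b(1-b))$ and $H\ge2$, a sample of either arm contributes at most $3\alpha^2/H$.
By the chain rule, $\KL(\Prob_j\,\|\,\Prob_1)\le30N\alpha^2/H$.
Hence $N>Hu/(100\alpha^2)\ge9Hu$, which forces $N=\Nmin$.
We conclude that
\[
\Nmin>\frac{Hu}{160000\,\zeta^2}\ge10^{-6}\,\frac{HL}{\zeta^2}.\qedhere
\]
\end{proof}

\end{document}
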